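# Halpern's iteration with two duality mappings for trifunction equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Halpern's iteration in a uniformly convex and uniformly smooth Banach space when the resolvent is formed with the duality mapping $J_s$ and the anchor is averaged in with $J_p$, where $1<s\le p$. The case $s=2$ occurs in an algorithm of Abass et al. for split trifunction equilibrium problems. We consider solvable monotone problems for which the origin is not a solution.

We show that the iteration is governed by an explicit, generally nonconvex function $\Phi$ and an explicit scalar function $\kappa$. If $0\le\kappa\le p$ on the solution set, the iterates converge strongly to the unique minimizer of $\Phi$ on that set. This point can differ from both Bregman projections of the anchor. For $s<p$ and a nonzero anchor, the lower bound is sharp in every such space of dimension at least three, and the upper bound is sharp already in the Euclidean plane. If $J_s$ is weakly sequentially continuous and $\kappa>0$ on the solution set, the upper bound can be dropped for all but countably many anchors on each ray.

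## 1. Introduction

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space with dual $E^*$. For $t>1$, the duality mapping $J_t:E\to E^*$ is the gradient of $\frac1t\|\cdot\|^t$. Thus $\langle J_tx,x\rangle=\|x\|^t$ and $\|J_tx\|=\|x\|^{t-1}$, and $J_2$ is the normalized duality mapping. The associated Bregman distance is

$$\Delta_t(x,z)=\frac{t-1}{t}\|x\|^t-\langle J_tx,z\rangle+\frac1t\|z\|^t. \tag{1.1}$$

The Bregman projection $\Pi^t_Cx$ onto a nonempty closed convex set $C$ is the minimizer of $\Delta_t(x,\cdot)$ on $C$.

Let $D\subset E$ be nonempty, closed and convex, and let $F:D\times D\times D\to\mathbb R$. The trifunction equilibrium problem [11] asks for $x\in D$ such that $F(y,x,x)\ge0$ for all $y\in D$. We write $EP(F)$ for its solution set.

**Definition 1.1.** We call $F$ *regular* if $G(x,y)=F(y,x,x)$ satisfies the conditions of Blum and Oettli [4]:

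(i) $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;

(ii) $G(x,\cdot)$ is convex and lower semicontinuous;

(iii) $G(\cdot,y)$ is upper semicontinuous on segments.

The basic example is $F(y,x,z)=\langle Bz,y-x\rangle$ with $B$ monotone and hemicontinuous. We use regularity in place of the generalized relaxed $\alpha$-monotonicity of [1], because that condition holds with $\alpha=0$ for every trifunction independent of its third variable.

For $r>0$ and $s>1$, the resolvent $T^F_rx$ is the point $z\in D$ satisfying

$$F(y,z,z)+\frac1r\langle J_sz-J_sx,y-z\rangle\ge0\qquad\forall y\in D. \tag{1.2}$$

Halpern's method [7] averages each new iterate with a fixed anchor $u$, using weights

$$\beta_n\in(0,1),\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty. \tag{1.3}$$

Kohsaka and Takahashi formed the average in the dual space and obtained the following result.

**Theorem 1.2** ([8]). *Let $B:E\rightrightarrows E^*$ be maximal monotone with $B^{-1}0\neq\emptyset$. Assume (1.3) and $r_n\to\infty$. Then the sequence*

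$$x_1=u,\qquad x_{n+1}=J_2^{-1}\big(\beta_nJ_2u+(1-\beta_n)J_2(J_2+r_nB)^{-1}J_2x_n\big)$$

*converges strongly to $\Pi^2_{B^{-1}0}u$.*

This theorem was extended to relatively nonexpansive mappings [12], to strongly relatively nonexpansive sequences [2], and to general Bregman distances [14]. In each of these results, one function defines both the average and the distance that the operators decrease.

In 2022, Abass et al. [1] proposed a Halpern-type algorithm for split trifunction equilibrium and fixed point problems in $p$-uniformly convex spaces, so that $p\ge2$. Their resolvent [1, Lemma 2.6] comes from [11] and is defined with $J_2$, whereas their average is taken with $J_p$. When the split and fixed point constraints are trivial, their algorithm is the case $s=2$, $T_n=T^F_{r_n}$ of

$$y_n=T_nx_n,\qquad x_{n+1}=J_p^{-1}\big(\beta_nJ_pu+(1-\beta_n)J_py_n\big). \tag{1.4}$$

For $s\ne p$ the usual proof is unavailable, since the resolvent is adapted to $\Delta_s$ and the average to $\Delta_p$. This suggests a question that we have not seen discussed: *does Halpern's iteration converge when the two exponents differ, and to which point?*

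Let $1<s\le p$ and put

$$b=J_pu,\qquad\gamma=\frac{p-s}{p-1}\in[0,1),\qquad c=\frac{1-\gamma}{p-\gamma}.$$

For $y\ne0$ define

$$\kappa(y)=1-\gamma+\gamma\frac{\langle b,y\rangle}{\|y\|^p},\qquad\Phi(y)=\frac{c\|y\|^p-\langle b,y\rangle}{\|y\|^\gamma}. \tag{1.5}$$

Suppose that the solution set $\Gamma$ is nonempty and does not contain $0$. Theorem 3.1 shows that (1.4) converges strongly to the minimizer of $\Phi$ on $\Gamma$ whenever $\kappa(\Gamma)\subset[0,p]$. For $s=p$ we have $\kappa\equiv1$, and the minimizer is the classical limit $\Pi^p_\Gamma u$. Theorem 3.2 removes the upper bound for most anchors, provided that $J_s$ is weakly sequentially continuous and $\kappa>0$ on $\Gamma$. Theorem 3.3 shows that, for $s<p$, the interval $[0,p]$ cannot be enlarged at either end. In Example 4.1 the limit is neither $\Pi^p_\Gamma u$ nor $\Pi^2_\Gamma u$, so the limit stated in [1, Theorem 3.1] is incorrect for the resolvent defined there.

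Several of our tools come from other settings:

- Selecting the indices at which a distance increases follows Maingé [10].
- Using a Moreau envelope as a Lyapunov function follows Davis and Drusvyatskiy [6].
- The condition on critical values in Lemma 2.7 is familiar from stochastic approximation [3].
- Building convex counterexamples from nested sets is in the spirit of Bolte and Pauwels [5].

## 2. Preliminaries

We write $\Delta=\Delta_s$ and denote weak convergence by $\rightharpoonup$. An *annulus* is a set $\{y:R_1\le\|y\|\le R_2\}$ with $0<R_1<R_2<\infty$. We first recall some standard facts.

**Lemma 2.1** (see [16, 17]). *Let $t>1$.*

(a) *$J_t$ is bijective, and $J_t$ and $J_t^{-1}$ are uniformly continuous on bounded sets.*

(b) *On both $E$ and $E^*$, the function $\|\cdot\|^t$ is uniformly convex on bounded sets.*

(c) *For bounded sequences, $\Delta_t(v_k,z_k)\to0$ if and only if $v_k-z_k\to0$.*

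(d) *If $v_k\rightharpoonup v$ and $\|v_k\|\to\|v\|$, then $v_k\to v$.*

**Lemma 2.2** ([13]; [15] for $s=2$). *If $F$ is regular, then $T_r^F$ is single-valued and defined on all of $E$, the set $EP(F)$ is closed and convex, and*

$$\Delta(T^F_rx,z)+\Delta(x,T^F_rx)\le\Delta(x,z)\qquad(x\in E,\ z\in EP(F)). \tag{2.1}$$

Inequality (2.1) is equivalent to $\langle J_sx-J_sT^F_rx,z-T^F_rx\rangle\le0$. The case $F=0$ gives these inequalities for $\Pi^s_D$.

The next definition is a version of the strongly relatively nonexpansive sequences of [2].

**Definition 2.3.** Mappings $T_n:E\to E$ are *admissible* for a nonempty closed convex set $\Gamma$ if the following hold for every $z\in\Gamma$.

(i) $\Delta(T_nx,z)\le\Delta(x,z)$ for all $x$ and $n$.

(ii) If $n_k\to\infty$, $\{v_k\}$ is bounded and $\Delta(v_k,z)-\Delta(T_{n_k}v_k,z)\to0$, then $T_{n_k}v_k-v_k\to0$ and all weak cluster points of $\{v_k\}$ lie in $\Gamma$.

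**Lemma 2.4.** *Let $\inf r_n>0$. The following sequences are admissible for the indicated sets, whenever those sets are nonempty.*

(a) *$T^F_{r_n}$ for $EP(F)$, where $F$ is regular.*

(b) *$L_nx=\Pi^s_{H_n(x)}x$ for $A^{-1}EP(F_2)$. Here $A$ is a bounded linear operator into a uniformly convex and uniformly smooth space, $F_2$ is a regular trifunction in that space, $R_n=T^{F_2}_{r_n}$, and*

$$H_n(x)=\{z\in E:\langle J_sAx-J_sR_nAx,\,Az-R_nAx\rangle\le0\}.$$

(c) *The constant sequence $\widetilde U=J_s^{-1}(\frac12J_s+\frac12J_sU)$ for $\operatorname{Fix}U$. Here $U:E\to E$ satisfies $\Delta(Ux,z)\le\Delta(x,z)$ for $z\in\operatorname{Fix}U$, and $I-U$ is demiclosed at $0$.*

(d) *$T_n'T_n$ for $\Gamma\cap\Gamma'$, where $T_n$ and $T_n'$ are admissible for $\Gamma$ and $\Gamma'$.*

Half-space steps like (b) are used for split feasibility in [9].

*Proof.* In each part, take $v_k$ as in Definition 2.3(ii).

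(a) Put $w_k=T^F_{r_{n_k}}v_k$. Inequality (2.1) gives (i) and $w_k-v_k\to0$. By (1.2) and monotonicity, for $y\in D$,

$$G(y,w_k)\le r_{n_k}^{-1}\langle J_sw_k-J_sv_k,y-w_k\rangle\to0.$$

A weak cluster point $w$ therefore lies in $D$ and satisfies $G(y,w)\le0$ for all $y\in D$. For $y_t=ty+(1-t)w$, convexity gives $0=G(y_t,y_t)\le tG(y_t,y)$. Dividing by $t$ and letting $t\downarrow0$ yields $w\in EP(F)$.

(b) By Lemma 2.2, $H_n(x)\supset A^{-1}EP(F_2)$. Hence (2.1) gives (i) and $L_{n_k}v_k-v_k\to0$. The sequence $w_k=R_{n_k}Av_k$ is bounded, and

$$\langle J_sAv_k-J_sw_k,Av_k-w_k\rangle\le\langle J_sAv_k-J_sw_k,A(v_k-L_{n_k}v_k)\rangle\to0.$$

The left side dominates $\Delta(Av_k,w_k)$, so $Av_k-w_k\to0$. We conclude as in (a).

(c) The set $\operatorname{Fix}U=\bigcap_x\{z:\Delta(Ux,z)\le\Delta(x,z)\}$ is closed and convex. The function $\zeta\mapsto\Delta(J_s^{-1}\zeta,z)$ is uniformly convex on bounded sets. This gives (i) and $J_sUv_k-J_sv_k\to0$. Lemma 2.1 and demiclosedness then give (ii).

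(d) The decrease of $\Delta(\cdot,z)$ is a sum of two nonnegative decreases, and both must tend to zero. ∎

For $y\ne0$ put

$$V(y)=b-\kappa(y)J_py,\qquad W(y,z)=\|y\|^{s-p}\langle V(y),y-z\rangle,$$

$$\lambda(y)=\kappa(y)\|y\|^{p-1},\qquad\varepsilon(y,z)=\|z\|-\frac{\langle J_py,z\rangle}{\|y\|^{p-1}}\ge0.$$

Direct calculation gives

$$\nabla\Phi(y)=-\|y\|^{-\gamma}V(y), \tag{2.2}$$

$$\langle V(y),y-z\rangle=\langle b,y-z\rangle-\lambda(y)(\|y\|-\|z\|)-\lambda(y)\varepsilon(y,z). \tag{2.3}$$

We also use the strictly convex, coercive function

$$N(y)=\kappa(y)\|y\|^p=(1-\gamma)\|y\|^p+\gamma\langle b,y\rangle.$$

The next lemma shows that a $J_p$-average is, to first order, a descent step for $\Phi$ in the geometry of $\Delta_s$.

**Lemma 2.5.** (a) *Let $y(\beta)=J_p^{-1}(\beta b+(1-\beta)J_py)$ for $0\le\beta<1$. Wherever $y(\beta)\ne0$,*

$$\frac{d}{d\beta}\Delta(y(\beta),z)=\frac{W(y(\beta),z)}{1-\beta}. \tag{2.4}$$

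*Consequently, uniformly for $y$ in an annulus and $z$ in a bounded set,*

$$\Delta(y(\beta),z)=\Delta(y,z)+\beta W(y,z)+o(\beta). \tag{2.5}$$

(b) *For every annulus there are $K,M>0$ such that, for all $y,z$ in it,*

$$\langle V(y),y-z\rangle\le\|z\|^\gamma(\Phi(z)-\Phi(y))-\lambda(y)\varepsilon(y,z)+K(\|z\|-\|y\|)^2, \tag{2.6}$$

$$\langle V(y),y-z\rangle\le\|z\|^\gamma\big(\Phi(z)-\Phi(y)+M\Delta(y,z)\big). \tag{2.7}$$

*Proof.* (a) For $\zeta\ne0$,

$$\Delta(J_p^{-1}\zeta,z)=\frac{s-1}{s}\|\zeta\|^{s/(p-1)}-\|\zeta\|^{-\gamma}\langle\zeta,z\rangle+\frac1s\|z\|^s.$$

At $\zeta=J_pv$, the derivative of the dual norm in the direction $b-J_pv$ is $(\langle b,v\rangle-\|v\|^p)/\|v\|$. The derivative of the displayed expression in that direction is therefore

$$\|v\|^{s-p}\Big[(1-\gamma)(\langle b,v\rangle-\|v\|^p)-\langle V(v),z\rangle\Big]=W(v,z).$$

For $v=y(\beta)$ we have $b-J_py=(b-J_pv)/(1-\beta)$, which proves (2.4). Integration and uniform continuity give (2.5).

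(b) Write $\rho=\|y\|$, $\sigma=\|z\|$ and $g(t)=ct^p-\Phi(y)t^\gamma$. Then

$$g(\rho)=\langle b,y\rangle,\qquad g'(\rho)=\lambda(y),\qquad g''(\rho)=(1-\gamma)(p-\kappa(y))\rho^{p-2}, \tag{2.8}$$

and $\sigma^\gamma(\Phi(z)-\Phi(y))=g(\sigma)-\langle b,z\rangle$. By (2.3),

$$\langle V(y),y-z\rangle=g(\rho)+g'(\rho)(\sigma-\rho)-\langle b,z\rangle-\lambda(y)\varepsilon(y,z).$$

Taylor's formula gives (2.6). Finally,

$$\Delta(y,z)=\Big[\frac{\sigma^s-\rho^s}{s}-\rho^{s-1}(\sigma-\rho)\Big]+\rho^{s-1}\varepsilon(y,z).$$

On the annulus this dominates a positive multiple of $(\sigma-\rho)^2+\varepsilon(y,z)$, and $\lambda$ is bounded. Hence (2.7) follows. ∎

For the rest of this section, $\{T_n\}$ is admissible for $\Gamma$, $d=\operatorname{dist}(0,\Gamma)>0$, and $x_n,y_n$ are generated by (1.3)–(1.4). Put

$$Q_n(z)=\frac{\Delta(x_{n+1},z)-\Delta(x_n,z)}{\beta_n},\qquad B(m,n)=\sum_{i=m}^{n-1}\beta_i.$$

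By (2.2), the set of stationary points of $\Phi$ on $\Gamma$ is

$$S=\{w\in\Gamma:\langle V(w),z-w\rangle\le0\ \ \forall z\in\Gamma\}.$$

**Lemma 2.6.** *The sequences $\{x_n\}$ and $\{y_n\}$ are bounded, and $x_{n+1}-y_n\to0$. Fix $R>\sup_n\max\{d,\|x_n\|,\|y_n\|\}$ and let $\Gamma_R=\{z\in\Gamma:\|z\|\le R\}$.*

(a) *If $z\in\Gamma$ and a subsequence $Q_{n_k}(z)$ is bounded below, then all weak cluster points of $\{x_{n_k}\}$ lie in $\Gamma$, $x_{n_k+1}-x_{n_k}\to0$, and*

$$Q_{n_k}(z)\le W(x_{n_k},z)+o(1).$$

(b) *There is $L>0$ such that, for each $z\in\Gamma_R$, we have $Q_n(z)\le L$ for all sufficiently large $n$.*

(c) *Let $n_k\to\infty$ and $\tau>0$. After passing to a subsequence, there are $m_k\to\infty$ with $m_k<n_k$, $\tau\le B(m_k,n_k)\le3\tau$, and $x_{m_k}\rightharpoonup w_0\in\Gamma_R$.*

*Proof.* Fix $z\in\Gamma$. As $\|v\|\to\infty$ we have $\kappa(v)\to1-\gamma>0$. Hence there is $K_0$ such that $\Delta(v,z)\ge K_0$ implies $v\neq0$ and $W(v,z)<0$. By (2.4),

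$$\Delta(x_{n+1},z)\le\max\{K_0,\Delta(y_n,z)\}\le\max\{K_0,\Delta(x_n,z)\}.$$

Both sequences are therefore bounded. Since $J_px_{n+1}-J_py_n\to0$, also $x_{n+1}-y_n\to0$.

(a) We have

$$0\le\Delta(x_n,z)-\Delta(y_n,z)=-\beta_nQ_n(z)+o(1),$$

so this difference tends to zero along $n_k$. Admissibility gives $y_{n_k}-x_{n_k}\to0$ and the first two assertions. In particular, $\liminf\|y_{n_k}\|\ge d$. Now (2.5) and $\Delta(y_n,z)\le\Delta(x_n,z)$ give

$$Q_{n_k}(z)\le W(y_{n_k},z)+o(1)=W(x_{n_k},z)+o(1).$$

(b) Take $L=1+\sup\{|W(v,z)|:d/2\le\|v\|\le R,\ \|z\|\le R\}$. A subsequence with $Q_n(z)>L$ would contradict (a).

(c) The indices $m<n_k$ with $\tau\le B(m,n_k)\le3\tau$ form an interval. By (1.3), its left endpoint tends to infinity and its total $\beta$-weight tends to $2\tau$. For a fixed $z\in\Gamma$, the sum of $\beta_mQ_m(z)$ over this interval telescopes and is bounded independently of $k$. We can thus choose $m_k$ in the interval with $Q_{m_k}(z)$ bounded below. Apply (a). ∎

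**Lemma 2.7.** *If $\{x_n\}$ is relatively compact and $\Phi(S\cap\Gamma_R)$ contains no nondegenerate interval, then the cluster set of $\{x_n\}$ is a connected subset of $S$.*

*Proof.* Let $x_{n_k}\to w$. By compactness, the convergence in Lemma 2.6(c) is strong. Part (b) then gives $\Delta(w,w_0)\le3L\tau$. Since $\tau$ is arbitrary, $w\in\Gamma$. Moreover,

$$\Delta(y_{n_k},w)\le\Delta(x_{n_k},w)\to0.$$

It follows that $y_n-x_n\to0$ and $x_{n+1}-x_n\to0$. The cluster set is therefore connected.

Take $M$ from (2.7) for the annulus $d/2\le\|x\|\le R$. On this annulus define the uniformly continuous functions

$$e(x)=\inf_{z\in\Gamma_R}\{\Phi(z)+M\Delta(x,z)\},\qquad\theta=\Phi-e.$$

At a cluster point $w$ we have $\theta(w)\ge0$. If $\theta(w)=0$, then $w\in S$, because $\|w\|<R$ and $\Delta(w,\cdot)$ has zero gradient at $w$.

Choose $z_n$ attaining the infimum for $e(y_n)$ to within $\beta_n^2$. By (2.5) and (2.7),

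$$e(x_{n+1})\le e(y_n)-M\beta_n\|y_n\|^{s-p}\|z_n\|^\gamma\theta(y_n)+o(\beta_n).$$

Now $e(y_n)\le e(x_n)$ and $\liminf\theta(y_n)\ge0$. With $c_1=MR^{s-p}d^\gamma$, we obtain

$$e(x_{n+1})\le e(x_n)-c_1\beta_n\max\{\theta(x_n),0\}+o(\beta_n). \tag{2.9}$$

Suppose that $e(x_n)$ does not converge. Choose $\ell\notin\Phi(S\cap\Gamma_R)$ strictly between its lower and upper limits. Infinitely many indices satisfy $e(x_n)\le\ell<e(x_{n+1})$. A cluster point $w$ along these indices has $e(w)=\ell$, and (2.9) gives $\theta(w)=0$. Thus $w\in S$ and $\Phi(w)=\ell$, a contradiction. Hence $e(x_n)$ converges.

Finally, suppose that $x_{n_k}\to w$ with $\theta(w)>0$. Choose $\tau>0$ so small that $\Delta(x,w)\le3L\tau$ implies $\theta(x)\ge\theta(w)/2$. For large $k$, take $n_k'$ with $\tau\le B(n_k,n_k')\le2\tau$. By Lemma 2.6(b), $\theta(x_n)\ge\theta(w)/2$ for $n_k\le n\le n_k'$. Summing (2.9) gives

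$$e(x_{n_k'})\le e(x_{n_k})-c_1\tau\theta(w)/4$$

for large $k$. This contradicts the convergence of $e(x_n)$. ∎

## 3. Main results

**Theorem 3.1.** *Let $1<s\le p$, let $\{T_n\}$ be admissible for $\Gamma$, and suppose that $0\notin\Gamma$. Assume (1.3) and*

$$0\le\kappa(z)\le p\qquad\forall z\in\Gamma. \tag{3.1}$$

*Then $\Phi$ has a unique minimizer $\bar x$ on $\Gamma$, and $\bar x$ is the only point of $\Gamma$ satisfying*

$$\langle J_pu-\kappa(\bar x)J_p\bar x,\,z-\bar x\rangle\le0\qquad\forall z\in\Gamma. \tag{3.2}$$

*For every $x_1\in E$, the sequence (1.4) converges strongly to $\bar x$.*

*Proof.* We divide the argument into three steps.

**Step 1: a minimizer exists.** Since $\Phi$ is coercive, there is a minimizing sequence with $z_k\rightharpoonup\bar x\in\Gamma$ and $\|z_k\|\to\rho\ge\|\bar x\|$. Put $a=\langle b,\bar x\rangle$. The function $t\mapsto ct^{p-\gamma}-at^{-\gamma}$ has derivative

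$$t^{-\gamma-1}\big((1-\gamma)t^p+\gamma a\big).$$

This is nonnegative for $t\ge\|\bar x\|$, because $N(\bar x)\ge0$. Hence $\Phi(\bar x)\le\lim\Phi(z_k)$. So $\bar x$ is a minimizer and satisfies (3.2).

**Step 2: a convergence criterion.** Let $\{v_k\}$ be bounded, with all weak cluster points in $\Gamma$. We claim that

$$\liminf_k\langle V(v_k),v_k-\bar x\rangle\ge0\quad\Longrightarrow\quad v_k\to\bar x. \tag{3.3}$$

It suffices to treat a subsequence along which $v_k\rightharpoonup w$, $\|v_k\|\to\rho$ and $\varepsilon(v_k,\bar x)\to\varepsilon_0$. Put

$$\sigma=\|\bar x\|,\qquad h=\langle b,w-\bar x\rangle,\qquad\lambda_0=\lim\lambda(v_k),\qquad\bar\lambda=\lambda(\bar x).$$

Since $\rho\ge\|w\|$, the limit of $\kappa(v_k)$ lies between $\kappa(w)$ and $1-\gamma$. Thus

$$0\le\lambda_0\le p\rho^{p-1},\qquad0\le\bar\lambda\le p\sigma^{p-1}.$$

From (2.3) and (3.2), respectively,

$$X:=h-\lambda_0(\rho-\sigma)\ge\lambda_0\varepsilon_0\ge0,\qquad Y:=h-\bar\lambda(\rho-\sigma)\le0.$$

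The definition of $\kappa$ gives $\rho\lambda_0-\sigma\bar\lambda=\gamma h+(1-\gamma)(\rho^p-\sigma^p)$. Consequently,

$$0\le\rho X-\sigma Y=(1-\gamma)(\rho-\sigma)\big[h-(\rho^p-\sigma^p)\big]. \tag{3.4}$$

If $\rho>\sigma$, then $Y\le0$ gives

$$h\le p\sigma^{p-1}(\rho-\sigma)<\rho^p-\sigma^p.$$

If $\rho<\sigma$, then $X\ge0$ gives

$$h\ge p\rho^{p-1}(\rho-\sigma)>\rho^p-\sigma^p.$$

Both contradict (3.4). Hence $\rho=\sigma$, so $X=Y=0$ and $\lambda_0\varepsilon_0=0$.

*Case 1: $\varepsilon_0=0$.* Then

$$\|v_k+\bar x\|\ge\|v_k\|+\sigma-\varepsilon(v_k,\bar x)\to2\sigma,$$

and uniform convexity gives $v_k\to\bar x$.

*Case 2: $\lambda_0=0$.* Since $h=0$ and $\rho=\sigma$, we have

$$0\le N(w)\le\lim N(v_k)=N(\bar x)=\rho\lambda_0=0.$$

The strictly convex function $N$ is nonnegative on $\Gamma$, so it has at most one zero there. Thus $w=\bar x$, and Lemma 2.1(d) gives $v_k\to\bar x$.

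This proves (3.3). Applying it to a constant sequence in $S$ shows that $S=\{\bar x\}$, which gives both uniqueness assertions.

**Step 3: convergence.** By Lemma 2.6(a) and (3.3), every subsequence with $\liminf Q_{n_k}(\bar x)\ge0$ satisfies

$$x_{n_k}\to\bar x\qquad\text{and}\qquad x_{n_k+1}\to\bar x.$$

Such a subsequence exists, since $\Delta\ge0$ and $\sum\beta_n=\infty$. Therefore $\liminf\Delta(x_n,\bar x)=0$.

If $\limsup\Delta(x_n,\bar x)>\ell>0$, then infinitely many indices satisfy

$$\Delta(x_n,\bar x)\le\ell<\Delta(x_{n+1},\bar x).$$

Along them $Q_n(\bar x)>0$, so $x_{n+1}\to\bar x$, a contradiction. Hence $x_n\to\bar x$. ∎

The next theorem assumes that $J_s$ is weakly sequentially continuous. This holds in finite dimensions, in $\ell_s$, and in Hilbert spaces with $s=2$.

**Theorem 3.2.** *Let $1<s\le p$ and let $J_s$ be weakly sequentially continuous. Fix $u_0\ne0$ and a nonempty closed convex set $\Gamma$ with $0\notin\Gamma$. There is a countable set $\Lambda\subset(0,\infty)$ with the following property.*

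*Let $u=tu_0$ with $t>0$, and suppose that $\kappa>0$ on $\Gamma$. For every sequence $\{T_n\}$ admissible for $\Gamma$, every $\{\beta_n\}$ satisfying (1.3), and every $x_1$, the sequence (1.4) is relatively compact and its cluster points lie in $S$. If $t\notin\Lambda$, it converges strongly.*

*Proof.* **Step 1: relative compactness.** If $x_{n_k}\rightharpoonup w$ and $\|x_{n_k}\|\to\rho$, call

$$\delta=\frac{s-1}{s}(\rho^s-\|w\|^s)$$

the *defect* of the subsequence. Weak continuity of $J_s$ gives

$$\Delta(x_{n_k},z)\to\Delta(w,z)+\delta\qquad(z\in E). \tag{3.5}$$

Let $\bar\delta$ be the supremum of all defects. By Lemma 2.1(d), it suffices to prove $\bar\delta=0$.

Fix $\tau>0$ and a subsequence $n_k$ whose defect is at least $\bar\delta-\tau^2$. We pass to further subsequences without changing notation. Take $m_k$ and $w_0$ from Lemma 2.6(c). By (3.5),

$$\lim\Delta(x_{m_k},w_0)\le\bar\delta,\qquad\lim\Delta(x_{n_k},w_0)\ge\bar\delta-\tau^2.$$

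Since $B(m_k,n_k)\ge\tau$, there are $j_k\in[m_k,n_k)$ with $\liminf Q_{j_k}(w_0)\ge-\tau$. By Lemma 2.6(a), we may assume that $x_{j_k}\rightharpoonup w\in\Gamma_R$ and $\|x_{j_k}\|\to\rho$. Let $\delta$ be the defect of this subsequence.

Apply Lemma 2.6(b) with $z=w$ from $j_k$ to $n_k$, and with $z=w_0$ from $m_k$ to $j_k$. By (3.5),

$$\bar\delta-\tau^2\le\delta+3L\tau,\qquad\Delta(w,w_0)+\delta\le\bar\delta+3L\tau.$$

Thus $\delta\to\bar\delta$ and $\|w-w_0\|\to0$ as $\tau\to0$.

Put $\kappa_0=\lim\kappa(x_{j_k})$. This number is bounded above independently of $\tau$, and

$$\kappa_0\ge R^{-p}\min_\Gamma N>0.$$

Lemma 2.6(a) now yields

$$-\tau\le\lim W(x_{j_k},w_0)=\langle\rho^{s-p}b-\kappa_0J_sw,\,w-w_0\rangle-\frac{s}{s-1}\kappa_0\delta.$$

Letting $\tau\to0$ gives $\bar\delta=0$.

**Step 2: stationary values.** For $y,z\in S\cap\Gamma_R$, inequality (2.6) gives

$$\|z\|^\gamma(\Phi(z)-\Phi(y))\ge\lambda(y)\varepsilon(y,z)-K(\|z\|-\|y\|)^2, \tag{3.6}$$

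where $\lambda(y)>0$. Interchanging $y$ and $z$, we find

$$|\Phi(z)-\Phi(y)|\le Kd^{-\gamma}(\|z\|-\|y\|)^2.$$

Divide $[d,R]$ into $m$ equal intervals. Then $\Phi(S\cap\Gamma_R)$ is covered by $m$ intervals of length $O(m^{-2})$, so it has measure zero. By Lemma 2.7, the cluster set is a connected subset of $S$.

If $\|y\|=\|z\|$, these inequalities force $\varepsilon(y,z)=0$, and strict convexity gives $y=z$. Hence, if $\{x_n\}$ diverges, the norms of its cluster points fill a nondegenerate interval.

**Step 3: the exceptional anchors.** Consider the finite concave function

$$H(\rho)=\sup\{\langle J_pu_0,z\rangle:z\in\Gamma,\ \|z\|\le\rho\},\qquad\rho\ge d.$$

Let $w\in S$ and $\rho=\|w\|$. Since $\lambda(w)>0$, stationarity gives

$$\langle b,z\rangle\le\langle b,w\rangle+\lambda(w)(\|z\|-\rho)\qquad(z\in\Gamma).$$

Therefore $t^{p-1}H(\rho)=\langle b,w\rangle$, and $\lambda(w)$ is a supergradient of $t^{p-1}H$ at $\rho$. If $H$ is differentiable there, then

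$$t^{p-1}\big(\rho H'(\rho)-\gamma H(\rho)\big)=(1-\gamma)\rho^p. \tag{3.7}$$

Let $\Lambda$ consist of those $t$ for which (3.7) holds almost everywhere on some nonempty open subinterval of $(d,\infty)$. The right side of (3.7) is positive, so intervals belonging to different values of $t$ are disjoint. Thus $\Lambda$ is countable. By Step 2, divergence implies $t\in\Lambda$. ∎

We now show that both constants in (3.1) are sharp, however the weights and resolvent parameters are chosen.

**Theorem 3.3.** *Let $1<s<p$ and $u\ne0$, and let $I$ be a nonempty open interval. Suppose that either*

(i) *$I\subset(-\infty,0)$ and $\dim E\ge3$, or*

(ii) *$I\subset(p,\infty)$ and $E$ is a Hilbert space with $\dim E\ge2$.*

*Let $x_1\in E$, weights satisfying (1.3), and parameters with $\inf r_n>0$ be given. Then there are a compact convex set $D$, with $0\notin D$ and $\kappa(D)\subset I$, and a continuous regular trifunction $F$ on $D$, with $EP(F)\ne\emptyset$, such that (1.4) with $T_n=T^F_{r_n}$ does not converge, even weakly.*

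*Proof.* **Step 1: a suitable plane.** We find an affine plane $P$, a point $y_0\in P\setminus\{0\}$ with $\kappa(y_0)\in I$, and a convex $C^1$ function $\chi$ near $y_0$ in $P$ such that

$$\nabla\chi\ne0\quad\text{and}\quad-\nabla(\Phi|_P)\text{ is a positive multiple of }\nabla\chi. \tag{3.8}$$

In case (i), choose $y_0\notin\mathbb Ru$ with $\langle b,y_0\rangle<0$, and rescale it so that $\kappa(y_0)\in I$. The functional $J_py_0$ is not a multiple of $b$. There is therefore a two-dimensional subspace $P_0\subset\ker b$ on which it does not vanish identically. Put $P=y_0+P_0$ and $\chi=\|\cdot\|$. Since $\kappa<0$ near $y_0$, (2.2) gives (3.8).

In case (ii), let $P$ be a two-dimensional subspace containing $u$. Rotating or dilating $u$ and $y$ together preserves $\kappa$ and multiplies $\Phi$ by a positive constant. It is therefore enough to establish (3.8) for one nonzero anchor.

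Fix $\kappa_0\in I$ and take

$$y_0=(1,0),\qquad b=(\xi,\eta),\qquad\xi=1+\frac{\kappa_0-1}{\gamma}.$$

Then $\kappa(y_0)=\kappa_0$ and $\nabla\Phi(y_0)=(\kappa_0-\xi,-\eta)$. The vector $v=(\eta,\kappa_0-\xi)$ is orthogonal to this gradient. With $g$ as in (2.8) for the point $y_0$,

$$\Phi(y)-\Phi(y_0)=\|y\|^{-\gamma}\big(g(\|y\|)-\langle b,y\rangle\big).$$

The second factor and its derivative along $v$ vanish at $y_0$. Hence

$$\nabla^2\Phi(y_0)(v,v)=(1-\gamma)(p-\kappa_0)\eta^2+\kappa_0(\kappa_0-\xi)^2.$$

Choose $\eta$ so large that this is negative. For large $m$, the matrix $m\nabla\Phi\otimes\nabla\Phi-\nabla^2\Phi$ is then positive definite at $y_0$. Thus $\chi=\exp(-m\Phi)$ is convex near $y_0$ and satisfies (3.8).

**Step 2: nested sets.** Subtract a constant from $\chi$ and choose affine coordinates $(\xi_1,\xi_2)$ on $P$, centred at $y_0$, so that

$$\chi(\xi_1,\xi_2)=\xi_2+o(|\xi_1|+|\xi_2|).$$

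Let $D=\{|\xi_1|\le h,\ |\xi_2|\le2h\}$. For small $h>0$, we have $0\notin D$ and $\kappa(D)\subset I$. We may also assume that on $D$ the function $\chi$ is convex, (3.8) holds, $\partial_2\chi>0$ and $|\chi-\xi_2|<h$.

For $k\ge1$ put

$$\Gamma_k=\big\{(\xi_1,\xi_2)\in D:\chi(\xi_1,\xi_2)\le4^{-k}\big(2h+(-1)^k\xi_1\big)\big\}.$$

The right side of the inequality lies between $4^{-k}h$ and $3\cdot4^{-k}h$. These compact convex sets therefore decrease, and they all contain $y_0$. On the top edge of $D$ we have $\chi>h$, and on the bottom edge $\chi<0$. So equality in the constraint defines a $C^1$ graph over $[-h,h]$.

By (3.8), a point of $\Gamma_k$ is not stationary for $\Phi$ if $\chi$ increases to first order along a curve in $\Gamma_k$ starting there. Below the graph we can increase $\xi_2$. Along the graph, $d\chi/d\xi_1=(-1)^k4^{-k}$. Thus the only possible stationary point is the endpoint $z_k$ of the graph with $\xi_1=(-1)^kh$.

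**Step 3: the trifunction.** For a convex $C^1$ function $f$ on $P$, put

$$F(y,x,z)=f'(z)(y-x)\qquad(x,y,z\in D).$$

This trifunction is continuous and regular, and $EP(F)=\operatorname{argmin}_Df$. The resolvent $T^F_rx$ is the unique minimizer of $rf+\Delta(x,\cdot)$ on the compact set $D$. It therefore depends continuously on $x$ and on $f$ in the uniform norm on $D$. Hence each fixed iterate $x_n(f)$ depends continuously on $f$. Also, $\{x_n(f)\}$ is relatively compact, because $y_n\in D$ and $x_{n+1}-y_n\to0$.

Let $d_i$ be the Euclidean distance to $\Gamma_i$ in the chosen coordinates. We select $a_i\in(0,2^{-i}]$ inductively and write

$$f_k=\sum_{i\le k}a_id_i^2.$$

The minimizers of $f_k$ form $\Gamma_k$. By Lemma 2.7 and Step 2, $x_n(f_k)\to z_k$. Choose $n_k>n_{k-1}$ with

$$\|x_{n_k}(f_k)-z_k\|<1/k.$$

There is $\eta_k>0$ such that this inequality persists for every convex $C^1$ function within $\eta_k$ of $f_k$ on $D$. Require that $a_i\max_Dd_i^2\le2^{-i}\eta_k$ for all $i>k$. This imposes only finitely many conditions on each $a_i$.

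The function $f=\sum_ia_id_i^2$ is convex and has a Lipschitz gradient. Its minimizers form the nonempty set $\bigcap_k\Gamma_k$, and

$$\|x_{n_k}(f)-z_k\|<1/k\qquad\text{for all }k.$$

The points $z_k$ alternate between opposite edges of $D$. Hence $\{x_n(f)\}$ has two distinct strong cluster points. ∎

**Remark 3.4.**

1. For $s=2<p$, condition (3.1) reads
$$-\|z\|^p\le(p-2)\langle J_pu,z\rangle\le(p^2-p-1)\|z\|^p\qquad(z\in\Gamma).$$
It holds, for example, if $(p-2)\|u\|^{p-1}\le\operatorname{dist}(0,\Gamma)^{p-1}$.

2. If $\kappa(\bar x)>0$, then (3.2) says that $\bar x=\Pi^p_\Gamma\big(\kappa(\bar x)^{-1/(p-1)}u\big)$. The iteration projects a rescaled anchor, and the scale depends on the limit.

3. If $\langle J_pu_0,z\rangle\ge0$ on $\Gamma$, the positivity assumption of Theorem 3.2 holds for every $t>0$.

4. Our theorems do not cover $0\in\Gamma$ or $s>p$. We do not know whether weak continuity of $J_s$ can be removed from Theorem 3.2.

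We record two consequences.

**Corollary 3.5.** *Let $\dim E\ge3$ and $1<s\le p$. Fix $u$, $x_1$, weights satisfying (1.3), and parameters with $\inf r_n>0$. The iteration (1.4) with $T_n=T^F_{r_n}$ converges for every regular trifunction with $EP(F)\neq\emptyset$ and $0\notin EP(F)$ if and only if $s=p$ or $u=0$.*

*Proof.* If $s=p$ or $u=0$, then $\kappa\equiv1-\gamma\in(0,1]$ and Theorem 3.1 applies. Otherwise use Theorem 3.3(i). ∎

**Corollary 3.6.** *Let $1<s\le p$, let $F_1$ be regular, and let $A$, $F_2$, $r_n$, $L_n$ and $U_1,\dots,U_m$ be as in Lemma 2.4. Suppose that*

$$\Gamma=EP(F_1)\cap A^{-1}EP(F_2)\cap\bigcap_{i=1}^m\operatorname{Fix}U_i$$

*is nonempty, does not contain $0$, and satisfies (3.1). Under (1.3), the sequence*

$$x_{n+1}=J_p^{-1}\Big(\beta_nJ_pu+(1-\beta_n)J_p\widetilde U_m\cdots\widetilde U_1T^{F_1}_{r_n}L_nx_n\Big)$$

*converges strongly to the minimizer of $\Phi$ on $\Gamma$.*

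*Proof.* Combine Lemma 2.4 and Theorem 3.1. ∎

This scheme treats the split and fixed point problem of [1] without using $\|A\|$. Its inner steps differ from those of [1] and all use the exponent $s$.

## 4. Numerical Examples

In both examples $E$ is a Hilbert space, $s=2$ and $F=0$. Thus $\Gamma=D$, and the resolvent is the metric projection onto $D$.

**Example 4.1.** Let $E=\mathbb R^2$, $p=3$, $D=\{3\}\times[0,5]$ and $u=(0,\sqrt{250/17})$. Then $\gamma=\frac12$ and $b=(0,250/17)$. On $D$,

$$\frac12\le\kappa\le\frac12\Big(1+\frac{250}{153}\Big)<3,$$

so Theorem 3.1 applies. At $(3,4)$ we have $\kappa=25/34$, and the second component of $V$ is

$$\frac{250}{17}-\frac{25}{34}\cdot20=0.$$

Hence (3.2) holds there, and $x_n\to(3,4)$ for every starting point and all weights satisfying (1.3).

The second coordinate $t$ of $\Pi^3_Du$ solves $t\sqrt{9+t^2}=250/17$. The three points are:

| $\Pi^3_Du$ | $\Pi^2_Du$ | $\lim x_n$ |
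|---|---|---|
| $\approx(3,\ 3.298)$ | $\approx(3,\ 3.835)$ | $(3,\ 4)$ |

The limit does not even lie between the two projections.

**Example 4.2.** This example shows that the positivity assumption cannot be omitted from Theorem 3.2. Let $E=\ell_2$ have orthonormal basis $e_0,e_1,\dots$, and let $p>2$. Put $q_i=1+1/i$ and

$$\mathcal E=\Big\{v\perp e_0:\sum_{i\ge1}q_iv_i^2\le1\Big\},\qquad D=-e_0+\mathcal E.$$

Take any anchor $u=te_0$ with $t>0$ and $(p-2)t^{p-1}>2^{p/2}$. Since $\|y\|^2\le2$ on $D$, we have $\sup_D\kappa<0$.

Let all coordinates of $x_1$ be nonzero, and write $y_n=-e_0+v_n$. The component of $x_{n+1}$ orthogonal to $e_0$ is $\alpha_nv_n$, where

$$\alpha_n=\frac{(1-\beta_n)\|y_n\|^{p-2}}{\|\beta_nb+(1-\beta_n)J_py_n\|^\gamma}=1-\beta_n\kappa(y_n)+O(\beta_n^2).$$

Thus $\alpha_n>0$ for all $n$, $\alpha_n>1$ eventually, and $\prod\alpha_n=\infty$. By the Lagrange multiplier rule for projection onto $\mathcal E$, there are $\mu_n\ge0$ such that

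$$v_{n+1,i}=\frac{\alpha_nv_{n,i}}{1+\mu_nq_i}.$$

Boundedness of $v_{n,1}$ forces $\sum\mu_n=\infty$. At each step the ratio $v_{n,i}/v_{n,i+1}$ is multiplied by

$$1-\frac{\mu_n(q_i-q_{i+1})}{1+\mu_nq_i},$$

so this ratio tends to zero. Since $|v_{n,i+1}|\le1$, every coordinate of $v_n$ tends to zero, and $v_n\rightharpoonup0$.

On the other hand, $v_n\in\mathcal E$ and $v_{n+1}$ is the point of $\mathcal E$ nearest to $\alpha_nv_n$. When $\alpha_n\ge1$, this gives

$$\|v_{n+1}\|\ge\alpha_n\|v_n\|-\|\alpha_nv_n-v_n\|=\|v_n\|>0.$$

Therefore $x_n\rightharpoonup-e_0$, but no subsequence converges strongly. This happens for every sufficiently long anchor on the ray through $e_0$ and for all weights satisfying (1.3).
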